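\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\Risk}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}

\title{Two-channel Box-car Deconvolution with Long Range Dependence:\\
Widths that are optimal for all Hurst parameters, and a conjecture of Badziahin and Velani}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic signal is observed through two box-car filters of widths $c_1,c_2$, in independent fractional Gaussian noises with Hurst parameters in $[1/2,1)$. For the $L^p$-risk over balls of $\mathcal B^s_{\pi_0,r}$, with $1\le p,\pi_0<\infty$ and $s>\max\{0,2(p/\pi_0-1)\}$, we find the best rate that a fixed pair of widths can deliver, including its logarithmic factor. One pair delivers it for all Hurst parameters, locally uniformly, if and only if both widths are badly approximable and
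\[
\inf_{q\ge2}\;q\log q\,\|qc_1\|\,\|qc_2\|>0 .
\]
Badziahin and Velani, studying Littlewood's problem, conjectured that the solutions of this inequality form a set of Hausdorff dimension two. Earlier constructions needed an extra factor $\log\log q$. We prove the conjecture, with both coordinates badly approximable. Hence universally optimal widths exist.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the choice of filters in a deconvolution experiment with long-memory errors. An unknown $1$-periodic function $f$ is observed through
\begin{equation}\label{model}
dY_\ell(t)=f*g_\ell(t)\,dt+\sigma_\ell n^{-\alpha_\ell/2}\,dB_{H_\ell}(t),\qquad t\in T=[0,1],\quad \ell=1,2 .
\end{equation}
The $\sigma_\ell>0$ are known, and the $B_{H_\ell}$ are independent fractional Brownian motions (fBms) with $H_\ell=1-\alpha_\ell/2\in[1/2,1)$. The kernel $g_\ell$ is the box-car of width $c_\ell\in(0,1)$, with Fourier coefficients
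\[
g_{m,\ell}=\frac{\sin(\pi mc_\ell)}{\pi mc_\ell},\qquad |g_{m,\ell}|\asymp\frac{\|mc_\ell\|}{|m|}\quad(m\ne0).
\]
Here $\|x\|$ is the distance from $x$ to $\Z$. We call $c=(c_1,c_2)$ the \emph{design}. We write $\alpha_*$, $\alpha^*$ and $\bar\alpha$ for the minimum, maximum and mean of $\alpha_1,\alpha_2$.

Kulik, Sapatinas and Wishart \cite{KSW} studied this model with any finite number of channels. For two channels they assume that one width is a badly approximable (BA) number and that $c$ is a BA pair. In their dense region they bound the $p$th root of the $L^p$-risk by a multiple of
\begin{equation}\label{old}
(\log n/n)^{s\alpha_*/(2s+5/2+\alpha^*)},
\end{equation}
where $s$ is the smoothness of $f$. This leaves open how well the experiment can perform, and which widths should be used.

The second question is delicate because the Hurst parameters may differ. The relative precision of the two channels is then a power of $n$. Each power asks for a different arithmetic property of $c$. The widths, however, belong to the instrument, while the memory of the noise and the smoothness of the signal change from one use to the next. One would like a single design that is best in all these situations.

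We show that such designs exist. For the Besov balls and losses specified in \eqref{range} below, put
\begin{equation}\label{rate}
\varrho_n=\begin{cases}
\big(n^{-\bar\alpha}\log n\big)^{s/(2s+2+\bar\alpha)},&\text{if }(2s+3)\alpha_*>(2s+1)\alpha^*\quad\text{(Case I)},\\[1mm]
n^{-s\alpha^*/(2s+3+\alpha^*)},&\text{otherwise}\quad\text{(Case II)}.
\end{cases}
\end{equation}
There are three results.
\begin{enumerate}
\item No fixed design has minimax risk $o(\varrho_n^p)$.
\item A design has minimax risk $O(\varrho_n^p)$, locally uniformly in the Hurst parameters, exactly when $c_1$ and $c_2$ are BA numbers and
\begin{equation}\label{mad}
\inf_{q\ge2}\;q\log q\,\|qc_1\|\,\|qc_2\|>0 .
\end{equation}
\item These designs form a set of Hausdorff dimension two.
\end{enumerate}
The third result is the main one. Littlewood's conjecture says that no pair satisfies \eqref{mad} once the logarithm is deleted. Badziahin and Velani \cite{BV} conjectured that the first power of the logarithm is critical: there should be no solutions with a smaller power, and a set of full dimension with the first power. We prove the latter statement. To our knowledge, no pair satisfying \eqref{mad} was previously known to exist.

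\subsection{Coupling the two widths}

Inequality \eqref{mad} asks that $c$ avoid a family of small sets, indexed by a number of digits of $c_1$ and a number of digits of $c_2$. At depth $k$ there are about $k$ new sets per digit, each of relative size $\epsilon/k$. Each set stays correlated with the preceding $\log k$ digits. A union bound over that range requires $\epsilon\lesssim1/\log k$, which accounts for the factor $\log\log q$ in earlier work.

We use an additional property. Almost all of these sets are evenly spread over every large \emph{product} set, as a consequence of mixing on the space of lattices. We cut the two digit sequences into blocks, and couple blocks of $c_1$ with blocks of $c_2$ so that the relevant set gets no mass and both conditional marginals are unchanged. A block is then distorted only by the couplings in which it takes part. The total distortion is $e^{O(\epsilon\log k)}$. This is a small power of $k$, which the product-set estimate can absorb.

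\subsection{Related works}

For one channel and white noise, the role of Diophantine approximation was found by Johnstone and Raimondo \cite{JR}; wavelet estimators were given in \cite{JKPR}. De Canditiis and Pensky \cite{DP}, following Casey and Walnut \cite{CW}, proposed BA tuples for several channels. Pensky and Sapatinas \cite{PS} treated a growing number of channels. Long memory was brought into the multichannel problem in \cite{KSW} and \cite{BKPS}.

On the arithmetic side, Einsiedler, Katok and Lindenstrauss \cite{EKL} showed that the exceptions to Littlewood's conjecture have Hausdorff dimension zero. By Gallagher's theorem \cite{Gal}, inequality \eqref{mad} with $(\log q)^a$ in place of $\log q$ holds almost everywhere if $a>2$ and almost nowhere if $a\le2$. Bugeaud and Moshchevitin \cite{BM} obtained full dimension for $a=2$, using the method of Peres and Schlag \cite{PeS}. Badziahin \cite{Bad} reached $\log q\log\log q$. Fregoli and Kleinbock \cite{FK} gave a dynamical proof of his theorem and extended it to more coordinates.

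Our dynamical inputs are taken from the work of Kleinbock and Margulis \cite{KM98,KM99,KM12}. Combining equidistribution with short shifts and the Cauchy--Schwarz inequality is a familiar device; see Venkatesh \cite{Ven}. The idea that a bipartite system of constraints should allow a logarithmic gain was suggested by the Johansson--Molloy theorem on colouring triangle-free graphs \cite{Mol}, although we use no result from that subject.

\subsection{Structure of the paper}

Section \ref{sec:pre} fixes notation and Section \ref{sec:est} defines the estimator. The theorems are stated in Section \ref{sec:res} and their scope is discussed in Section \ref{sec:con}. Section \ref{sec:proofs} contains the proofs. The arithmetic theorem is proved in Sections \ref{sec:avoid}--\ref{sec:exist}, which can be read on their own.

\section{Preliminaries}\label{sec:pre}

\subsection{Wavelets, Besov balls and the risk}

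Let $\Psi_{j,k}$, $j\ge0$, $0\le k<2^j$, be the periodised Meyer wavelets. Their Fourier coefficients $\Psi_{mjk}$ are bounded by $2^{-j/2}$ and vanish outside $C_j=\{m:2^j/3\le|m|\le2^{j+2}/3\}$. Put $b_{j,k}=\int_Tf\Psi_{j,k}$. Let $\mathcal B$ be a ball of fixed radius, centred at zero, for the $\mathcal B^s_{\pi_0,r}$ norm
\[
\Big|\int_Tf\Big|+\Big\|\Big(2^{j(s+1/2-1/\pi_0)}\|b_{j,\cdot}\|_{\ell^{\pi_0}}\Big)_{j\ge0}\Big\|_{\ell^r}.
\]
We assume throughout that
\begin{equation}\label{range}
1\le p<\infty,\quad1\le\pi_0<\infty,\quad1\le r\le\infty,\quad s>\max\{0,\,2(p/\pi_0-1)\}.
\end{equation}
With $\alpha=(\alpha_1,\alpha_2)$, the minimax risk of the design $c$ is
\[
\Risk_n(c,\alpha)=\inf_{\widehat f}\sup_{f\in\mathcal B}\E\|\widehat f-f\|_p^p .
\]

\subsection{Designs}

A number $x$ is BA if $\inf_{q\ge1}q\|qx\|>0$. Let $\U$ be the set of $c\in(0,1)^2$ that have BA coordinates and satisfy \eqref{mad}.

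\begin{definition}
A design $c$ is \emph{universally optimal} if, for every $\alpha_0\in(0,1)$,
\[
\limsup_{n\to\infty}\ \sup_{\alpha\in[\alpha_0,1]^2}\varrho_n^{-p}\,\Risk_n(c,\alpha)<\infty .
\]
\end{definition}

\section{Construction of the wavelet thresholding estimator}\label{sec:est}

Let $c\in\U$ and $y_{m,\ell}=\int_Te^{-2\pi imt}dY_\ell(t)$. We combine the channels with the weights of \cite{KSW}. For $m\ne0$ put
\[
\gamma_{m,\ell}=\sigma_\ell^{-2}n^{\alpha_\ell}|m|^{1-\alpha_\ell},\qquad
I_n(m)=\sum_{\ell=1}^2\gamma_{m,\ell}\,g_{m,\ell}^2,
\]
and define the unbiased estimates
\[
\widehat b_{j,k}=\sum_{m\in C_j}\frac{\sum_\ell\gamma_{m,\ell}\,g_{m,\ell}\,y_{m,\ell}}{I_n(m)}\,\overline{\Psi_{mjk}} .
\]
Let $\tau_j^2=\max_k\Var\widehat b_{j,k}$, which does not depend on $f$. Put $N_n=\varrho_n^{-1/s}$, $j_0=\lfloor\log_2N_n\rfloor$ and $\lambda_j=\tau_j\sqrt{8p(j-j_0)_+}$. If $\ell^*$ is a channel with $\alpha_{\ell^*}=\alpha^*$, the estimator is
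\begin{equation}\label{est}
\widehat f_n=y_{0,\ell^*}+\sum_{j\ge0}\sum_k\widehat b_{j,k}\,\one\{|\widehat b_{j,k}|\ge2\lambda_j\}\,\Psi_{j,k}.
\end{equation}
The series converges in $L^p$ by the bounds in Section \ref{sec:stat}.

\section{Optimal rates and optimal widths}\label{sec:res}

\begin{theorem}\label{thm:lower}
Assume \eqref{range}. For every $c\in(0,1)^2$ and $\alpha\in(0,1]^2$,
\[
\limsup_{n\to\infty}\varrho_n^{-p}\,\Risk_n(c,\alpha)>0 .
\]
\end{theorem}

\begin{theorem}\label{thm:char}
Assume \eqref{range}. A design $c$ is universally optimal if and only if $c\in\U$. In that case $\Risk_n(c,\alpha)\asymp\varrho_n^p$ for every $\alpha\in(0,1]^2$, and \eqref{est} attains this order.
\end{theorem}

\begin{theorem}\label{thm:exist}
The set $\U$ has Hausdorff dimension two in every non-empty open subset of $(0,1)^2$. This remains true if one also requires
\begin{equation}\label{dual}
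\inf_{k\in\Z^2\setminus\{0\}}K\log(2K)\,\|k_1c_1+k_2c_2\|>0,\qquad K=\max(1,|k_1|)\max(1,|k_2|).
\end{equation}
\end{theorem}

\begin{remark}
The set $\U$ does not involve $s,p,\pi_0,r$ or the noise levels. The same widths are therefore optimal for all the problems covered by \eqref{range}. Since the BA numbers form a null set, widths drawn from a density are almost never universally optimal.
\end{remark}

\begin{remark}
The rate \eqref{rate} is always polynomially faster than \eqref{old}. In Case I it depends on the mean of the two memory parameters. In Case II the channel with the stronger memory can be discarded.
\end{remark}

\begin{remark}
The logarithms in \eqref{rate} and \eqref{mad} are linked. In Case I the variance at frequencies near $N$ receives equal contributions from about $\log N$ scales of near-resonance. A single frequency $q\asymp N$ can contribute as much as $1/(q\|qc_1\|\|qc_2\|)$ of those scales. Condition \eqref{mad} says that one frequency never outweighs all the others.
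\end{remark}

\section{Conclusion}\label{sec:con}

Two box-car widths can be fixed once and for all, with no loss in rate for any Hurst parameters or any risk covered by \eqref{range}. Finding such widths turns out to be the critical case of the logarithmic Littlewood problem.

Several questions are not addressed. The estimator uses $s$ and $\alpha$; it is the design that is free of them. Designs that vary with $n$, smoothness below the range \eqref{range}, and more than two channels are not treated. The proof of Theorem \ref{thm:exist} is probabilistic and gives no pair in closed form. It says nothing about smaller powers of $\log q$, and so nothing about Littlewood's conjecture itself.

\section{Proofs}\label{sec:proofs}

We write $a\lesssim b$ for $a\le Cb$. In Sections \ref{sec:noise}--\ref{sec:stat}, constants may depend on $c$, $\sigma_\ell$, $p$ and $\mathcal B$. They are uniform over $\alpha\in[\alpha_0,1]^2$, except in the paragraph on lower bounds in Section \ref{sec:stat}.

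\subsection{Stochastic analysis of the model}\label{sec:noise}

Let $u\in L^2(T)$ have Fourier coefficients $u_m$, and let $\widetilde u$ be the Fourier transform of $u\one_T$. For $H=1-\alpha/2$, the spectral representation of fBm \cite{PT} gives
\[
v(u):=\E\Big|\int_Tu\,dB_H\Big|^2=C_H\int_\R|\widetilde u(\xi)|^2|\xi|^{\alpha-1}d\xi,
\]
with $C_H$ positive and continuous on $[1/2,1)$. We need two consequences:
\begin{equation}\label{noise}
|u_m|^2\lesssim|m|^{1-\alpha}v(u)\quad(m\neq0),\qquad
v(u)\lesssim2^{j(\alpha-1)}\|u\|_2^2\quad\text{if $u$ has spectrum in }C_j .
\end{equation}
For the first, take $\chi\in C_c^\infty(\R)$ equal to one on $T$, with Fourier transform $\widehat\chi$. Then $u_m=\int\widetilde u(\xi)\overline{\widehat\chi(\xi-m)}\,d\xi$, and the Cauchy--Schwarz inequality applies. For the second, use Plancherel's theorem on $|\xi|>2^j/6$. On $|\xi|\le2^j/6$ use $|\widetilde u(\xi)|\le\sum_m|u_m|/|m-\xi|\lesssim2^{-j/2}\|u\|_2$.

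Applying the second bound in each channel gives
\begin{equation}\label{tau}
2^j\tau_j^2\lesssim\sum_{m\in C_j}1/I_n(m).
\end{equation}
The first bound gives a converse, valid for every design with the convention $1/0=\infty$.

\begin{lemma}\label{lem:low}
If $\sum_{m=1}^N1/I_n(m)\ge\vartheta N^{-2s}$ with $0<\vartheta\le1$, then $\Risk_n(c,\alpha)\gtrsim\vartheta^{p/2}N^{-sp}$.
\end{lemma}

\begin{proof}
Choose $\theta_m^2\le1/I_n(m)$ with $\Theta^2:=\sum_{m\le N}\theta_m^2=\epsilon^2\vartheta N^{-2s}$, where $\epsilon$ is a small constant. Let $f_\omega=\sum_{m\le N}\omega_m\theta_m\cos(2\pi mt)$ with independent uniform signs $\omega_m$. Its Besov norm is $\lesssim N^s\|f_\omega\|_{\pi_0}$. By Khintchine's and Markov's inequalities, $\mathbb P(f_\omega\notin\mathcal B)\lesssim\epsilon$.

By \eqref{noise}, changing $\omega_m$ shifts the data by a vector of squared Cameron--Martin norm $\lesssim\theta_m^2I_n(m)\le1$. So every guess of $\omega_m$ is wrong with probability bounded away from zero. Let $\omega'$ be an independent draw from the posterior law of $\omega$ given the data. Then
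\[
\E\|f_\omega-f_{\omega'}\|_2^2\gtrsim\Theta^2,\qquad\E\|f_\omega-f_{\omega'}\|_4^4\lesssim\Theta^4 .
\]
Put $Z=(f_\omega-f_{\omega'})\one\{f_\omega,f_{\omega'}\in\mathcal B\}$. For small $\epsilon$, the Cauchy--Schwarz inequality gives $\E\|Z\|_2^2\gtrsim\Theta^2$. H\"older's inequality then gives $\E\|Z\|_1\gtrsim\Theta$. Finally, $\omega$ and $\omega'$ have the same joint law with the data, so $\E\|Z\|_1\le2\sup_{\mathcal B}\E\|\widehat f-f\|_1$ for every estimator $\widehat f$.
\end{proof}

\subsection{Sums over near-resonant frequencies}

For $L>0$ put
\[
Q_L(m)=L\|mc_1\|^2+L^{-1}\|mc_2\|^2,\qquad S(N,L)=\sum_{N\le m<2N}1/Q_L(m).
\]
For $m\asymp N$ we have
\begin{equation}\label{info}
I_n(m)\asymp N^{-1}(n/N)^{\bar\alpha}Q_L(m),\qquad L=(n/N)^{(\alpha_1-\alpha_2)/2}.
\end{equation}
If $B(v)$ is the number of $m\in[N,2N)$ with $Q_L(m)\le v$, then $S(N,L)=\int_0^\infty B(v)v^{-2}dv$.

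\begin{lemma}\label{lem:sum}
\textup{(i)} If \eqref{mad} holds, then $S(N,L)\lesssim N\log(2N)$ for all $N\ge1$ and $L>0$.

\textup{(ii)} For any $c$, if $L\ge1$ and $Q_L(N)\le v_0\le1/L$, then $S(N,L)\ge\frac N{24}\log\frac1{Lv_0}$.
\end{lemma}

\begin{proof}
(i) There is $d\le1$, $d\asymp1/\log(2N)$, such that $q\|qc_1\|\|qc_2\|\ge d$ for $1\le q\le2N$. Hence $B(v)=0$ for $v<d/N$. For $v\ge d/N$ consider the convex body of points $(m,p_1,p_2)$ with
\[
|m|\le2N,\qquad|mc_1-p_1|\le\min(1,\sqrt{v/L}),\qquad|mc_2-p_2|\le\min(1,\sqrt{vL}).
\]
Let $\mu_1\le\mu_2\le\mu_3$ be its successive minima with respect to $\Z^3$. Minkowski's second theorem gives $1/(\mu_1\mu_2\mu_3)\lesssim Nv$. If $\mu_1<1$, a vector attaining $\mu_1$ has $m\ne0$, so $2Nv\mu_1^3\ge d$. The standard bound for lattice points in a symmetric convex body now gives
\[
B(v)\lesssim\prod_{i=1}^3(1+\mu_i^{-1})\lesssim Nv+(Nv/d)^{2/3}.
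\]
Using $B(v)\le N$ for $v>1$, we obtain $S(N,L)\lesssim N\log(N/d)+N/d$.

(ii) Let $v_0\le v\le1/L$. Cover the torus by at most $4/v$ boxes with sides at most $\sqrt{v/L}$ and $\sqrt{vL}$. One box contains $mc$ for at least $Nv/4$ values $0\le m<N$. Subtracting the least of these gives as many values $0\le m<N$ with $Q_L(m)\le2v$. Since $\sqrt{Q_L}$ is subadditive, they satisfy $Q_L(N+m)\le6v$. Thus $B(6v)\ge Nv/4$, and integration finishes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:char}}\label{sec:stat}

By symmetry we may take $\alpha_1\ge\alpha_2$. The definition of $N_n$ reads
\[
(n/N_n)^{\bar\alpha}=N_n^{2s+2}\log n\quad\text{(Case I)},\qquad(n/N_n)^{\alpha_1}=N_n^{2s+3}\quad\text{(Case II)}.
\]
So for $m\asymp N\asymp N_n$, formula \eqref{info} becomes, in Case I,
\begin{equation}\label{caseI}
I_n(m)\asymp N^{2s+1}\log N\cdot Q_L(m),\quad L=(N^{2s+2}\log N)^{\lambda/(2s+2)},\quad\lambda=(2s+2)\frac{\alpha_1-\alpha_2}{\alpha_1+\alpha_2}<1,
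\end{equation}
and in Case II,
\begin{equation}\label{caseII}
I_n(m)\asymp N^{2s+2}\big(\|mc_1\|^2+N^{-2\lambda'}\|mc_2\|^2\big),\qquad\lambda'=(2s+3)\frac{\alpha_1-\alpha_2}{2\alpha_1}\ge1 .
\end{equation}

\medskip\noindent\textbf{Upper bound for $c\in\U$.}
By \eqref{info} and Lemma \ref{lem:sum}(i), $\sum_{N\le m<2N}1/I_n(m)\lesssim n^{-\bar\alpha}N^{2+\bar\alpha}\log(2N)$. Since $c_1$ is BA, the points $mc_1$, $0\le m<2N$, are $\gtrsim1/N$ apart modulo one. So the same sum is also $\lesssim n^{-\alpha_1}N^{3+\alpha_1}$. Use the first bound in Case I and the second in Case II. By \eqref{tau},
\[
2^{j/2}\tau_j\lesssim\varrho_n2^{j-j_0}\quad(j\le j_0),\qquad2^{j/2}\tau_j\lesssim\varrho_n4^{j-j_0}\quad(j>j_0).
\]
By H\"older's inequality we may assume $\pi_0\le p$. The error of a thresholded coefficient is at most $3\min(|b_{j,k}|,\lambda_j)$ when $|\widehat b_{j,k}-b_{j,k}|\le\lambda_j$, and at most $3|\widehat b_{j,k}-b_{j,k}|$ otherwise. Let $e_j$ be the error of \eqref{est} at level $j$. We use $\|\sum_kx_k\Psi_{j,k}\|_p^p\lesssim2^{j(p/2-1)}\sum_k|x_k|^p$ and Gaussian tails. This gives $\E\|e_j\|_p^p\lesssim\varrho_n^p2^{p(j-j_0)}$ for $j\le j_0$. For $j=j_0+d>j_0$ it gives
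\[
\E\|e_j\|_p^p\lesssim(2^{j/2}\lambda_j)^{p-\pi_0}2^{-js\pi_0}+(2^{j/2}\tau_j)^pe^{-2pd}
\lesssim\varrho_n^p\Big[(4^d\sqrt d)^{p-\pi_0}2^{-ds\pi_0}+(4e^{-2})^{pd}\Big].
\]
By \eqref{range} the bracket decays geometrically. The constant term has variance $\lesssim n^{-\alpha_1}\lesssim\varrho_n^2$. Minkowski's inequality yields $\sup_{\mathcal B}\E\|\widehat f_n-f\|_p^p\lesssim\varrho_n^p$.

\medskip\noindent\textbf{Lower bounds.}
Fix $\alpha$. In Case I, Minkowski's linear forms theorem gives, for each integer $N'\ge2$, some $1\le q\le N'$ with
\[
\|qc_1\|\le N'^{-(1+\lambda)/2},\qquad\|qc_2\|\le N'^{-(1-\lambda)/2}.
\]
Hence, for any $c$, there are infinitely many $N$ with $Q_L(N)\le N^{-1+o(1)}$, where $L=N^{\lambda+o(1)}$ is as in \eqref{caseI}. For each of them choose $n$ with $N_n\asymp N$. Lemma \ref{lem:sum}(ii) gives $S(N,L)\gtrsim N\log N$. Then \eqref{caseI} and Lemma \ref{lem:low} give $\Risk_n\gtrsim\varrho_n^p$.

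If $c\in\U$, then $q\gtrsim N'/\log N'$ by \eqref{mad}. So $N=q\lceil N'/q\rceil\asymp N'$ also satisfies $Q_L(N)\le N^{-1+o(1)}$. Taking $N'=\lceil N_n\rceil$ gives the lower bound for all large $n$.

In Case II there are infinitely many $N$ with $\|Nc_1\|\le1/N$. If $c_1$ is BA, there is one comparable to any given size. When $N_n\asymp N$, \eqref{caseII} gives $I_n(N)\lesssim N^{2s}$, and Lemma \ref{lem:low} applies. This proves Theorem \ref{thm:lower} and the lower bound in Theorem \ref{thm:char}.

\medskip\noindent\textbf{Necessity of $c\in\U$.}
Let $c\notin\U$ and fix $K>1$. We find a sequence $q\to\infty$, and parameters $\alpha$ in a fixed compact subset of $(0,1]^2$, such that $I_n(q)=o(q^{2s})$ when $Kq\le N_n\le2Kq$. Lemma \ref{lem:low} then gives $\Risk_n\gtrsim K^{sp}\varrho_n^p$, with a constant free of $K$. Since $K$ is arbitrary, $c$ is not universally optimal.

Suppose first that one coordinate, say $c_1$, is not BA. Take $q\|qc_1\|\to0$, $\alpha_1=1$ and a fixed $\alpha_2$ with $\lambda'>1$. Then \eqref{caseII} gives $I_n(q)=o(q^{2s})$.

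Otherwise both coordinates are BA and $q\log q\|qc_1\|\|qc_2\|\to0$ along a sequence. By symmetry assume $L_0:=\|qc_2\|/\|qc_1\|\ge1$. Since $q\|qc_1\|\gtrsim1$, we have $L_0\le q$ eventually. Choose $\lambda\in[0,1)$ with $(q^{2s+2}\log q)^{\lambda/(2s+2)}=L_0$. This $\lambda$ arises from $\alpha_1=1$ and some $\alpha_2\in[1/3,1]$. By \eqref{caseI},
\[
I_n(q)\le C_K\,q^{2s+1}\log q\,\|qc_1\|\|qc_2\|=o(q^{2s}).\tag*{$\square$}
\]

\subsection{Avoiding a two-parameter family of sets}\label{sec:avoid}

From here on the notation is independent of the statistical model.

Let $\Sigma=\prod_{i>i_0}\Sigma_i$ be a product of finite alphabets. Write $(X,Y)$ for a point of $\Sigma\times\Sigma$. Let $\F_{i,j}$ be generated by the letters $X_k$, $k\le i$, and $Y_l$, $l\le j$. Call $(i,j)$ \emph{admissible} if $i,j\ge i_0+3$ and $i/2\le j\le2i$. The total mass of a measure $a$ is denoted by $|a|$.

\begin{proposition}\label{prop}
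For every $\eta\in(0,1)$ there is $\epsilon_0>0$ such that the following holds whenever $i_0$ is large enough in terms of $\eta$. For admissible $(i,j)$, let $E_{ij}\in\F_{i,j}$ and $0\le p_{ij}\le\epsilon_0$, with
\begin{equation}\label{sums}
\sum_jp_{ij}\le\epsilon_0\log i,\qquad\sum_ip_{ij}\le\epsilon_0\log j .
\end{equation}
Suppose that on each atom of $\F_{i-2,j-2}$,
\begin{equation}\label{H}
(a\otimes b)(E_{ij})\le p_{ij}\min\{|a|,|b|\}+i^{-10}
\end{equation}
for all measures $a$ on $\Sigma_{i-1}\times\Sigma_i$ and $b$ on $\Sigma_{j-1}\times\Sigma_j$ that have mass at most one and are bounded by $i^\eta$ times the uniform probability.

Then there is a probability measure $\mu$ on $\Sigma\times\Sigma$ with $\mu(\bigcup E_{ij})\le1/2$. Its density on $\F_{i,i}$, relative to the uniform measure, is at most $\prod_{i_0<k\le i}k^\eta$.
\end{proposition}

The elementary step is a coupling with prescribed marginals.

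\begin{lemma}\label{lem:couple}
On a product of two finite sets, let $A$ and $B$ denote integration of the first and the second variable against given probability measures. Let $D$ be a subset with $A\one_D\le1/10$ and $B\one_D\le1/10$ everywhere. Then there is a function $\kappa$ with
\[
\kappa=0\text{ on }D,\qquad A\kappa=B\kappa=1,\qquad0\le\kappa\le1+2A\one_D+2B\one_D .
\]
\end{lemma}

\begin{proof}
The map $h\mapsto1+(A+B-AB)(\one_Dh)$ is a contraction with constant $3/10$ in the supremum norm. Its fixed point satisfies $|h|\le2$. Hence $h\ge1-6/10>0$, and then $h\le1+2A\one_D+2B\one_D$. Take $\kappa=h\one_{D^c}=1-(\mathrm{Id}-A)(\mathrm{Id}-B)(\one_Dh)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
We choose a small $\tau>0$ in terms of $\eta$, then $\epsilon_0$, then $i_0$. Put $\theta=16\tau\le1/10$ and $\Gamma=4\tau^{-2}$. For non-admissible pairs put $E_{ij}=\emptyset$, and take all the functions $\phi_{ij}^{uv}$ below to be zero.

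\medskip\noindent\emph{Step 1: the form of the measure.}
We construct $\F_{i,j}$-measurable functions $0\le\kappa_{ij}\le2$ for $i,j>i_0$. Let $A_i^j$ be the operator that averages over the letter $X_i$ with weight $\prod_{l\le j}\kappa_{il}$. Let $B_j^i$ average over $Y_j$ with weight $\prod_{k\le i}\kappa_{kj}$. Empty products equal one. The construction will ensure
\begin{equation}\label{norm}
A_i^{j-1}\kappa_{ij}=B_j^{i-1}\kappa_{ij}=1 .
\end{equation}
So all these operators are probability kernels. On non-negative functions they satisfy
\begin{equation}\label{two}
A_i^j\le2A_i^{j-1},\qquad B_j^i\le2B_j^{i-1}.
\end{equation}
By \eqref{norm}, the densities $\prod_{k\le i,\,l\le j}\kappa_{kl}$ on $\F_{i,j}$ are consistent in both indices. They define a probability measure $\mu$. Under $\mu$, the law of $X_i$ given $\F_{i-1,j}$ is $A_i^j$, and the law of $Y_j$ given $\F_{i,j-1}$ is $B_j^i$.

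\medskip\noindent\emph{Step 2: the choice of $\kappa_{kl}$.}
A set $E_{ij}$ may be nearly determined before the letters $X_i,Y_j$ are drawn, so we look ahead. For $u,v\in\{0,1,2\}$ define $\F_{i-u,j-v}$-measurable functions by
\[
\phi^{00}_{ij}=\one_{E_{ij}},\qquad\phi_{ij}^{u+1,v}=A_{i-u}^{j-3}\phi_{ij}^{uv}\quad(u\le1),\qquad\phi_{ij}^{u,v+1}=B_{j-v}^{i-3}\phi_{ij}^{uv}\quad(v\le1).
\]
This is consistent, since each $A$ used here commutes with each $B$: the weight of one does not involve the letter integrated by the other. Put
\[
D_{kl}=\bigcup_{u,v\in\{0,1\}}\big\{\phi^{uv}_{k+u,l+v}\ge\tau^{u+v}\big\}\ \supset E_{kl}.
\]
This set lies in $\F_{k,l}$. It involves only factors $\kappa_{k'l'}$ with $k'+l'<k+l$, so we may proceed by induction on $k+l$.

We define a subset $D'_{kl}\subset D_{kl}$ and write $s_{kl}=A_k^{l-1}\one_{D'_{kl}}$ and $s'_{kl}=B_l^{k-1}\one_{D'_{kl}}$. The set $D'_{kl}$ consists of the points of $D_{kl}$ at which
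\begin{gather}
A_k^{l-1}\one_{D_{kl}}\le\theta,\qquad B_l^{k-1}\one_{D_{kl}}\le\theta,\label{light}\\
\max\Big\{\sum_{l'<l}s_{kl'},\sum_{l'<l}s'_{kl'}\Big\}\le\frac\eta{10}\log k,\qquad
\max\Big\{\sum_{k'<k}s_{k'l},\sum_{k'<k}s'_{k'l}\Big\}\le\frac\eta{10}\log l .\label{budget}
\end{gather}
By \eqref{light}, $s_{kl},s'_{kl}\le\theta$ everywhere. On each atom of $\F_{k-1,l-1}$ apply Lemma \ref{lem:couple} to $D'_{kl}$, with the kernels $A_k^{l-1}$ and $B_l^{k-1}$. This defines $\kappa_{kl}$. It satisfies \eqref{norm}, and
\[
\kappa_{kl}\le1+2s_{kl}+2s'_{kl}\le2,\qquad\mu(D'_{kl})=0 .
\]

The two sums of $s$ in \eqref{budget} do not depend on $X_k$. So $s_{kl}$ vanishes wherever one of them exceeds its bound. The same holds for $s'$ and $Y_l$. Hence no sum in \eqref{budget} ever exceeds its bound by more than $\theta$, and everywhere
\begin{equation}\label{dens}
\prod_{l\le j}\kappa_{il}\le2i^{2\eta/5},\qquad\prod_{k\le i}\kappa_{kj}\le2j^{2\eta/5}.
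\end{equation}
This gives the asserted bound on the density.

\medskip\noindent\emph{Step 3: averages over two letters are small.}
Put $\bar p_{ij}=p_{ij}+i^{-4}$ for admissible pairs, and $\bar p_{ij}=0$ otherwise. Fix an admissible pair and an atom of $\F_{i-2,j-2}$. Let $a$ be the law of $(X_{i-1},X_i)$ given by the kernels $A^{j-3}_{i-1},A^{j-3}_i$. Define $b$ in the same way from $B^{i-3}_{j-1},B^{i-3}_j$. By \eqref{dens}, both may be used in \eqref{H}.

For $v\in\{0,1\}$, the set $V=\{\phi_{ij}^{2v}>\bar p_{ij}\}$ depends only on $(Y_{j-1},Y_j)$ within the atom. Applying \eqref{H} to $a$ and $b|_V$ gives
\[
\bar p_{ij}\,b(V)\le\int_V\phi^{2v}_{ij}\,db\le p_{ij}\,b(V)+i^{-10},
\]
so $b(V)\le i^{-6}$. By \eqref{two}, the conditional $\mu$-law of $(Y_{j-1},Y_j)$ is at most $4b$. Hence $\mu(V)\le4i^{-6}$. The same argument applies to $\phi_{ij}^{u2}$. Summing over admissible pairs, we find that outside a set of measure $1/4$,
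\begin{equation}\label{small}
\phi_{ij}^{2v}\le\bar p_{ij},\qquad\phi_{ij}^{u2}\le\bar p_{ij}\qquad\text{for all $i,j$ and all }u,v\in\{0,1\}.
\end{equation}

\medskip\noindent\emph{Step 4: the bounds \eqref{budget} usually hold.}
Markov's inequality and \eqref{two} give
\begin{equation}\label{degree}
A_k^{l-1}\one_{D_{kl}}\le4\sum_{u,v\in\{0,1\}}\tau^{-u-v}\phi_{k+u,l+v}^{u+1,v}.
\end{equation}
Put $Z_{ij}^{uv}=\min\{\theta,\Gamma\phi_{ij}^{uv}\}$ for $u,v\in\{0,1\}$. Since $s_{kl}\le\theta$,
\begin{equation}\label{sZ}
s_{kl}\le\sum_{v=0}^1\big(Z_{k,l+v}^{1v}+\Gamma\phi_{k+1,l+v}^{2v}\big).
\end{equation}
Symmetric inequalities hold for $B_l^{k-1}\one_{D_{kl}}$ and $s'_{kl}$. Again by \eqref{two},
\begin{equation}\label{comp}
\E_\mu[Z_{ij}^{uv}\mid\F_{i-u,j-2}]\le64\Gamma\phi_{ij}^{u2},\qquad
\E_\mu[Z_{ij}^{uv}\mid\F_{i-2,j-v}]\le64\Gamma\phi_{ij}^{2v}.
\end{equation}

If $0\le Z_m\le\theta$ is adapted to a filtration $\mathcal G_m$, then $\exp\big(\theta^{-1}\sum_{m'\le m}(Z_{m'}-2\E[Z_{m'}|\mathcal G_{m'-1}])\big)$ is a supermartingale, because $e^z\le1+2z$ on $[0,1]$. Fix $i,u,v$ and apply this to $Z_{ij}^{uv}$ with the filtration $(\F_{i-u,j})_j$, separately for even and odd $j$. Except with probability $2i^{-2}$,
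\[
\sum_jZ_{ij}^{uv}\le128\Gamma\sum_j\phi_{ij}^{u2}+4\theta\log i .
\]
Sums over $i$ with $j$ fixed are handled by the second inequality in \eqref{comp}. For large $i_0$ all the exceptional events together have measure at most $1/4$.

Let $\Omega_0$ be the set on which these inequalities and \eqref{small} hold and no $D'_{kl}$ occurs. Then $\mu(\Omega_0)\ge1/2$. By \eqref{sums} and \eqref{sZ}, on $\Omega_0$,
\[
\sum_l(s_{kl}+s'_{kl})\le C(\theta+\Gamma\epsilon_0)\log k,\qquad\sum_k(s_{kl}+s'_{kl})\le C(\theta+\Gamma\epsilon_0)\log l,
\]
where $C$ is absolute. Choose $\tau$ and then $\epsilon_0$ so that $C(\theta+\Gamma\epsilon_0)\le\eta/10$ and $2\epsilon_0<\tau^3$. Then \eqref{budget} holds on $\Omega_0$ for all $k,l$.

\medskip\noindent\emph{Step 5: $\Omega_0$ meets no $D_{kl}$.}
Suppose a point of $\Omega_0$ lies in $D_{kl}$, with $k+l$ minimal. It does not lie in $D_{k-1,l}$, so $\phi_{k,l+v}^{1v}<\tau^{1+v}$ for $v=0,1$. By \eqref{small}, also $\phi_{k+1,l+v}^{2v}<\tau^3$. Thus \eqref{degree} gives $A_k^{l-1}\one_{D_{kl}}\le16\tau=\theta$ at this point. The other half of \eqref{light} follows symmetrically, and \eqref{budget} holds by Step 4. So the point lies in $D'_{kl}$, contrary to the definition of $\Omega_0$.
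\end{proof}

\subsection{Estimates on the space of lattices}\label{sec:lattice}

Let $\mathcal X=\mathrm{SL}_3(\R)/\mathrm{SL}_3(\Z)$, with its invariant probability measure. For a lattice $\Lambda\in\mathcal X$, let $\Delta(\Lambda)$ be the least supremum norm of a non-zero vector of $\Lambda$ or of its dual. Put
\[
u(x,y)=\begin{pmatrix}1&0&x\\0&1&y\\0&0&1\end{pmatrix},\qquad a_t=\operatorname{diag}(2^{t_1},2^{t_2},2^{-t_1-t_2}),\qquad g_h=a_{(h,h)}.
\]
Then $a_tu(x,y)a_t^{-1}=u(2^{d_1}x,2^{d_2}y)$, where $d_1=d_1(t)=2t_1+t_2$ and $d_2=d_2(t)=t_1+2t_2$.

We consider real smooth functions $\psi$ on $\mathcal X$ that are constant outside a compact set. Let $\|\psi\|_*$ be the largest supremum norm of the derivatives of $\psi$ along the left action, from order zero up to a sufficiently large fixed order. Then $\|\psi\psi'\|_*\le C\|\psi\|_*\|\psi'\|_*$ and $\|\psi\circ g\|_*\le C\|g\|^C\|\psi\|_*$. We use four known facts. The constants $C$ and $0<\gamma<1/2$ are absolute.

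\begin{itemize}
\item[(F1)] \emph{Exponential mixing} \cite{KM99}. For $g\in\mathrm{SL}_3(\R)$,
\[
\Big|\int(\psi\circ g)\psi'-\int\psi\int\psi'\Big|\le C\|g\|^{-\gamma}\|\psi\|_*\|\psi'\|_* .
\]
\item[(F2)] \emph{Equidistribution of expanding horospheres} \cite{KM12,KMi}. For $h\ge0$ and $\Lambda\in\mathcal X$,
\[
\Big|\int_{[0,1]^2}\psi(g_hu(x,y)\Lambda)\,dx\,dy-\int\psi\Big|\le C\Delta(\Lambda)^{-C}2^{-\gamma h}\|\psi\|_* .
\]
This is the usual consequence of (F1) by Margulis's thickening argument. The references use a smooth weight and measure the dependence on $\Lambda$ by its injectivity radius. That radius is at least a constant times $\Delta(\Lambda)^3$, and smoothing the indicator of the square only changes $\gamma$.
\item[(F3)] \emph{Non-divergence} \cite[Theorem 5.2]{KM98}, applied to a lattice and to its dual. Let $I$ be an interval, $0<\beta\le1/3$, and $\Lambda(x)=u(bx,0)\Lambda$ with $b\in\R$. Suppose that every non-zero vector of $\Lambda(x)$ or of its dual, followed as a function of $x$, has norm at least $\beta$ somewhere in $I$. Then
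\[
|\{x\in I:\Delta(\Lambda(x))<\delta\}|\le C(\delta/\beta)^\gamma|I| .
\]
The same holds for $u(0,bx)$.
\item[(F4)] By Siegel's mean value theorem \cite{Sie}, $\{\Delta<\delta\}$ has measure at most $C\delta^3$. Convolving the indicator of $\{\Delta<6\delta\}$ with a fixed bump function gives $\psi_\delta\ge\one\{\Delta<3\delta\}$ with $\int\psi_\delta\le C\delta^3$ and $\|\psi_\delta\|_*\le C$.
\end{itemize}

The next lemma upgrades (F2) to arbitrary bounded weights of product form.

\begin{lemma}\label{lem:bil}
After changing the absolute constants $C$ and $\gamma$, the following holds. If $\int\psi=0$, $\|\psi\|_*\le1$, and $F,G$ are measurable with $|F|,|G|\le1$, then for all $h\ge0$ and $\Lambda\in\mathcal X$,
\[
\Big|\int_{[0,1]^2}\psi(g_hu(x,y)\Lambda)F(x)G(y)\,dx\,dy\Big|\le C\Delta(\Lambda)^{-C}2^{-\gamma h}.
\]
\end{lemma}

\begin{proof}
Put $W=8^h$ and $\psi_{\xi,\zeta}=\psi\circ u(\xi,\zeta)$. Extend $F$ and $G$ by zero. Let $1\le W_1\le W_2\le W$, and let $\xi,\xi'\in[0,W_1]$ and $\zeta,\zeta'\in[0,W_2]$ be independent and uniform. Shifting $(x,y)$ by $(\xi,\zeta)/W$ shows that, up to $O(W_2/W)$, the integral equals
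\[
J=\int_{[0,1]^2}\E\big[\psi_{\xi,\zeta}(g_hu(x,y)\Lambda)\,F(x+\xi/W)\,G(y+\zeta/W)\big]\,dx\,dy .
\]
Two applications of the Cauchy--Schwarz inequality to the expectation remove $F$ and $G$. With H\"older's inequality they give
\[
J^4\le\E\int_{[0,1]^2}\Psi(g_hu(x,y)\Lambda)\,dx\,dy,\qquad\Psi=\psi_{\xi,\zeta}\,\psi_{\xi',\zeta}\,\psi_{\xi,\zeta'}\,\psi_{\xi',\zeta'} .
\]
By (F2), the last integral is $\int\Psi+O(\Delta(\Lambda)^{-C}W_2^C2^{-\gamma h})$. Put $\Phi=\psi_{\xi,0}\psi_{\xi',0}$, so that $\Psi=(\Phi\circ u(0,\zeta))(\Phi\circ u(0,\zeta'))$. By (F1),
\[
\int\Psi=\Big(\int\Phi\Big)^2+O\big(W_1^C(1+|\zeta-\zeta'|)^{-\gamma}\big),\qquad\int\Phi=O\big((1+|\xi-\xi'|)^{-\gamma}\big).
\]
Therefore $J^4\lesssim W_1^{-\gamma}+W_1^CW_2^{-\gamma}+\Delta(\Lambda)^{-C}W_2^C2^{-\gamma h}$. Take $W_2$ to be a small power of $W$, and $W_1$ a small power of $W_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exist}}\label{sec:exist}

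Let $\gamma$ be small enough for both (F3) and Lemma \ref{lem:bil}. Fix $0<\eta<\gamma/12$, and let $\epsilon_0$ be given by Proposition \ref{prop}. We choose, in this order, a large absolute constant $A\ge4$, a large integer $\nu$, a small $\epsilon\in(0,1)$, and a large $i_0$. Put
\[
w_i=\nu\lceil A\nu^{-1}\log_2i\rceil,\qquad m_i-m_{i-1}=w_i,\qquad m_{i_0+2}=0 .
\]
The letter with index $i$ will describe the binary digits between positions $m_{i-1}$ and $m_i$. The first two letters describe the integer part.

\medskip\noindent\textbf{A Cantor set of BA numbers.}
Let $R=2^\nu$ and start from $[0,2^{-m_{i_0}}]$. Divide each retained interval of length $R^{-k}$ into $R$ equal parts. Fractions $p/q$ with $R^{k-1}\le2q^2<R^k$ are more than $2R^{-k}$ apart. So at most three of the parts are at distance less than $R^{-k-1}$ from such a fraction. Discard exactly three parts, including these. Every point $x$ of the limit set $\mathcal C$ satisfies
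\begin{equation}\label{BA}
q\|qx\|\ge\beta:=1/(2R^2)\qquad(q\ge1).
\end{equation}
We identify $\mathcal C$ with $\Sigma=\prod_{i>i_0}\Sigma_i$, where $|\Sigma_i|=(R-3)^{w_i/\nu}$. The letters up to index $i$ specify a dyadic interval of length $2^{-m_i}$. We take $\nu$ so large that
\begin{equation}\label{full}
2^{w_i}/|\Sigma_i|\le i^{\eta/2}\qquad(i>i_0).
\end{equation}

\medskip\noindent\textbf{The sets to be avoided.}
For $t\in\Z_{\ge0}^2$ put $|t|=t_1+t_2$ and
\[
\Lambda_t(x,y)=a_tu(x,y)\Z^3,\qquad\delta_t^3=\frac\epsilon{i_0+3+|t|}.
\]
The vectors of $\Lambda_t(x,y)$ and of its dual are, respectively,
\begin{align*}
v&=\big(2^{t_1}(p_1+qx),\ 2^{t_2}(p_2+qy),\ 2^{-|t|}q\big),\\
\omega&=\big(2^{-t_1}k_1,\ 2^{-t_2}k_2,\ 2^{|t|}(k_0-k_1x-k_2y)\big),
\end{align*}
with integer $p_1,p_2,q$ and $k_0,k_1,k_2$.

Let $E_t$ be the union of the half-open dyadic rectangles of size $2^{-d_1(t)}\times2^{-d_2(t)}$ that contain a point with $\Delta(\Lambda_t)<\delta_t$. Then $\Delta(\Lambda_t)<3\delta_t$ throughout $E_t$. Write $t'\prec t$ if $t'\ne t$, $d_1(t')\le d_1(t)$ and $d_2(t')\le d_2(t)$. Put
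\[
E_t^\circ=E_t\setminus\bigcup_{t'\prec t}E_{t'} .
\]
Each $t$ has finitely many predecessors, so $\bigcup E_t^\circ=\bigcup E_t$.

Say that $t$ \emph{belongs to} $(i,j)$ if $m_{i-1}\le d_1(t)<m_i$ and $m_{j-1}\le d_2(t)<m_j$. Such a pair is admissible, since $d_1/2\le d_2\le2d_1$ and $w_i$ is non-decreasing. Also $i^{-1}\le\delta_t\le i^{-1/3}$. Let $E_{ij}$ be the trace on $\mathcal C^2$ of the union of the $E_t^\circ$ with $t$ belonging to $(i,j)$. There are at most $w_iw_j$ such $t$, and $E_{ij}\in\F_{i,j}$.

We now verify \eqref{H}. Fix an atom of $\F_{i-2,j-2}$, which is the trace of a dyadic rectangle $I\times J$, and measures $a,b$ as in \eqref{H}. Spread the mass of each word uniformly over its dyadic interval. By \eqref{full} this gives densities $F,G\le2i^{2\eta}$ relative to normalised Lebesgue measure on $I$ and $J$. The mass $(a\otimes b)(E_t^\circ)$ is unchanged. For $t$ belonging to $(i,j)$,
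\begin{equation}\label{ahead}
2^{d_1(t)}|I|\ge2^{w_{i-1}},\qquad2^{d_2(t)}|J|\ge2^{w_{j-1}}.
\end{equation}
Put $h=\lfloor\frac A4\log_2i\rfloor$, so that $3h\le\min(w_{i-1},w_{j-1})$. There are two cases.

\medskip\noindent\textbf{The case $\min(t_1,t_2)\ge h$.}
Let $t'=t-(h,h)$, so $t'\prec t$. By \eqref{ahead}, $I\times J$ is a union of dyadic rectangles of size $2^{-d_1(t')}\times2^{-d_2(t')}$. Consider one that meets $E_t^\circ$. It is not contained in $E_{t'}$. So the lattice $\Lambda=\Lambda_{t'}$ at its lower left corner has $\Delta(\Lambda)\ge\delta_{t'}\ge1/i$. As the point runs over the rectangle, $\Lambda_t$ runs over $g_hu([0,1)^2)\Lambda$.

Apply Lemma \ref{lem:bil} to $\psi_{\delta_t}-\int\psi_{\delta_t}$ on each such rectangle, and add the results. By (F4),
\[
(a\otimes b)(E_t^\circ)\le C\delta_t^3|a||b|+Ci^{C+4\eta}2^{-\gamma h}.
\]
We fix $A$ so that the last term is at most $i^{-11}$. Put $p_t=C\delta_t^3$.

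\medskip\noindent\textbf{The case $\min(t_1,t_2)<h$.}
Here we bound each slice of $E_t^\circ$. Let $(x_0,y)\in E_t^\circ$ with $x_0\in\mathcal C\cap I$ and $y\in\mathcal C\cap J$. We claim that $x\mapsto\Lambda_t(x,y)$ satisfies the hypothesis of (F3) on $I$, with $\beta$ from \eqref{BA}. Put $w=w_{i-1}$ and $\sigma=\lceil\log_2(1/\delta_t)\rceil$. Since $A\ge4$ and $i_0$ is large,
\begin{equation}\label{room}
4^\sigma2^{1-w}<\delta_t,\qquad\beta2^{w-1}\ge4^\sigma .
\end{equation}

Suppose a non-zero vector $v$ has norm less than $\beta$ throughout $I$. Then $q\ne0$, since $t_1,t_2\ge0$. The variation of $v_1$ over $I$ is $2^{t_1}|q||I|\le2$, so $|v_3|\le2^{1-w}$ by \eqref{ahead}. At $x=x_0$, \eqref{BA} gives
\[
\beta\le|q|\|qx_0\|\le2^{t_2}|v_1v_3|,\qquad\beta\le|q|\|qy\|\le2^{t_1}|v_2v_3| .
\]
Hence $t_1,t_2\ge2\sigma$ by \eqref{room}. Take $t'=t-(\sigma,\sigma)\prec t$. The corresponding vector of $\Lambda_{t'}(x_0,y)$ is $(2^{-\sigma}v_1,2^{-\sigma}v_2,4^\sigma v_3)$. Its norm is less than $\delta_t\le\delta_{t'}$. So $(x_0,y)\in E_{t'}$, a contradiction.

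Suppose next that a non-zero dual vector $\omega$ has norm less than $\beta$ throughout $I$. If $k_1=0$, then $k_2\ne0$ and $\beta\le|k_2|\|k_2y\|\le|\omega_2\omega_3|<\beta^2$, which is false. So $k_1\ne0$. The variation of $\omega_3$ over $I$ is $2^{|t|}|k_1||I|\le2$. Hence $|\omega_1|\le2^{1-w}$ and $t_1\ge w-1\ge2\sigma$. Take $t'=(t_1-2\sigma,t_2+\sigma)$. Then $d_1(t')=d_1(t)-3\sigma$, $d_2(t')=d_2(t)$ and $|t'|<|t|$. The corresponding dual vector is $(4^\sigma\omega_1,2^{-\sigma}\omega_2,2^{-\sigma}\omega_3)$. Again $(x_0,y)\in E_{t'}$ with $t'\prec t$, a contradiction.

This proves the claim. By (F3), the $a$-mass of the slice of $E_t^\circ$ at $y$ is at most
\[
2i^{2\eta}\,C(3\delta_t/\beta)^\gamma\le i^{-\gamma/7}.
\]
The same argument applies with the coordinates exchanged. Hence $(a\otimes b)(E_t^\circ)\le p_t\min\{|a|,|b|\}$ with $p_t=i^{-\gamma/7}$.

\medskip\noindent\textbf{Application of Proposition \ref{prop}.}
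Let $p_{ij}$ be the sum of the $p_t$ over the $t$ belonging to $(i,j)$. Since $w_iw_j\le i$, condition \eqref{H} holds. Also $p_{ij}\le\epsilon_0$ for large $i_0$.

For a given value of $d_1$ there are at most $1+d_1/2$ points $t$, and each has $\delta_t^3\le\epsilon/(1+d_1/2)$. At most $2h$ of them fall under the second case. Therefore
\[
\sum_jp_{ij}\le w_i\big(C\epsilon+2h\,i^{-\gamma/7}\big)\le\epsilon_0\log i,
\]
once $\epsilon$ is small in terms of $A$ and $\epsilon_0$, and $i_0$ is large. The sum over $i$ is bounded in the same way.

Proposition \ref{prop} now gives a measure $\mu$ on $\mathcal C^2$ under which
\[
\Omega=\mathcal C^2\setminus\bigcup_tE_t
\]
has mass at least $1/2$. By the density bound and \eqref{full}, a dyadic square of side $2^{-m_i}$ has mass
\[
\lesssim4^{-m_i}\prod_{i_0<k\le i}k^{2\eta}\lesssim2^{-(2-2\eta)m_i}.
\]
Since $m_{i+1}/m_i\to1$, the mass distribution principle gives $\dim_H\Omega\ge2-2\eta$.

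\medskip\noindent\textbf{Return to Diophantine approximation.}
Let $c\in\Omega$. Both coordinates satisfy \eqref{BA}, and $\Delta(\Lambda_t(c))\ge\delta_t$ for all $t\in\Z^2_{\ge0}$.

For $q\ge2$ put $z^3=q\|qc_1\|\|qc_2\|$. If $z^2\ge\beta$ there is nothing to prove. Otherwise \eqref{BA} gives $\|qc_\ell\|\le z^3/\beta\le z$ for $\ell=1,2$. Choose integers $t_\ell\ge0$ with $z/2<2^{t_\ell}\|qc_\ell\|\le z$. Then $|t|\le2\log_2(q/\beta)$, and $\Lambda_t(c)$ has a non-zero vector of norm at most $4z$. So $64z^3\ge\delta_t^3\gtrsim1/\log q$, which is \eqref{mad}.

For $k\ne0$ put $z^3=\max\{K\|k_1c_1+k_2c_2\|,1/K\}$, and suppose $z\le1$. Let $t_\ell\ge0$ be the least integer with $2^{-t_\ell}\max(1,|k_\ell|)\le z$. Then $2^{|t|}\le4K/z^2\le4K^2$, and the dual of $\Lambda_t(c)$ has a non-zero vector of norm at most $4z$. So $z^3\gtrsim1/\log(2K)$. This gives the bound in \eqref{dual} for all large $K$. Applied to multiples of $k$, it also shows that $\|k_1c_1+k_2c_2\|$ never vanishes. Thus \eqref{dual} holds.

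Finally, \eqref{mad}, \eqref{dual} and the BA property are preserved by the maps $c\mapsto(c+P)/N$ with $P\in\Z^2$ and $N\in\mathbb N$, because $\|x/N\|\ge\|x\|/N$. One of these maps sends the bounded set $\Omega$ into any prescribed non-empty open set. Since $\eta$ can be arbitrarily small, the theorem follows. \hfill$\square$

\end{document}
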